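\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Completion Time in Broadcast Channel: Unbounded Inseparability and the Worst-Case Cost of Coding Phase by Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The completion time of a message is the number of channel uses needed to deliver all of it. In a two-user multi-access channel, it is optimal to cut time into phases and use an ordinary code in each phase. This paper determines how badly that principle can fail in a broadcast channel with private messages. When all messages are present at the start, it holds for every two-receiver channel and can fail with three receivers. With many receivers, we construct pairs of broadcast channels whose sum capacity in parallel exceeds the sum of their sum capacities by an arbitrarily large factor. The construction yields the exact worst-case loss of phase-by-phase coding when the number of receivers is unrestricted. The loss is a factor $e$ for a common start. With arbitrary arrivals and delay budgets within a ratio $\Delta$, it is a bandwidth factor $1+h+\Delta/2^h$, where $h=\lfloor\log_2\Delta\rfloor$. The lower bounds use partially connected multi-antenna Gaussian fading channels at high power, with gains unknown to the transmitter.
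\end{abstract}

\section{Introduction}
Broadcast channel (BC) is the basic model of a wireless downlink. Its study is usually divided between two layers. Information theory supplies a capacity region, and a scheduler picks rates from that region as messages arrive and leave. How well such a division treats delay is an old concern \cite{EH}. Liu and Erkip \cite{LE1} made the question precise through completion time. They showed that nothing is lost in a two-user multi-access channel: one standard code is used while both users are active, and another after one has finished. They obtained the same conclusion for the two-user Gaussian BC \cite{LE2,LE3}.

This paper considers a general memoryless BC with any number of receivers. Receiver $u$ wants its own file of $m\tau_u$ bits, where $m$ is a large scaling factor. The file reaches the transmitter at time $ma_u$ and is due at time $mb_u$. An example is a base station that serves urgent updates alongside long downloads. There are no relays, no feedback, no common messages and no initial side information. We ask how much a scheduler can lose if, in every phase, it may use any point of the capacity region.

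The main contribution is a construction of BCs that are perfect complements. Given $T\geq2$, we build $T$ channels such that $n_j$ parallel copies of the $j$th have, at high power, a joint sum capacity proportional to $\min_j n_j$, up to an arbitrarily small multiple of $\sum_j n_j$. The minimum can be replaced by any non-negative continuous concave function that is homogeneous of degree one (Theorem \ref{parallel}). For two channels with $K$ receivers, joint coding can gain a factor of order $\log K$. We then combine such channels into one time-invariant BC that is as unfavorable to scheduling as any BC can be (Theorems \ref{realize} and \ref{main}). Its loss approaches $e$ for a common start. With arrivals, the worst-case loss is within $0.09$ of $2+\log_2\Delta$, where $\Delta$ bounds the ratio of the longest to the shortest delay budget. The channels are partially connected Gaussian fading channels whose gains are known only at the receivers. Their numbers of receivers and antennas, and their power, grow as these limits are approached.

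Failures of phase-by-phase coding were known in other models. In \cite{LE3} one is given for an interference channel with a relay. Langberg and Effros \cite{LaE} proposed a phase-based inner bound for general networks and gave a single-message network where it is not tight. Their phases may carry common messages and use decoded side information, whereas our benchmark is the capacity region of the BC itself. Finite-blocklength results for Gaussian BCs with unequal deadlines appear in \cite{MLJ,NEGP}.

Parallel scalar Gaussian BCs with known gains are separable \cite{Tse}, while parallel interference channels are not \cite{CJ}. Gains from joint coding over parallel BCs were found for discrete channels \cite{GGNY}, for alternating transmitter channel knowledge \cite{TJSP,JC}, and for alternating connectivity \cite{SGJ}. To our knowledge, no unbounded ratio was known for private messages. We borrow from \cite{TJSP,SGJ} the device of repeating a stream so that another receiver can cancel it. Our converse combines the aligned images argument of Davoodi and Jafar \cite{DJ} with the telescoping used for more capable receivers \cite{EG,NX}. The matching upper bounds are elementary, and the one giving $e$ adapts the geometric strategy of online bidding \cite{CKNY}.

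Section II sets up the problem and settles the two-receiver case. Section III contains the converse, the constructions and the worst-case loss. Section IV discusses consequences and open questions.

\emph{Notation}: Logarithms are in base 2, $\gamma(x)=\frac12\log(1+x)$ and $[x]^+=\max\{x,0\}$. The length of a set of times $I$ is $|I|$. Rounding of block lengths is ignored. The terms $O(\cdot)$ and $o(\cdot)$ refer to power $P\to\infty$ with the connectivity fixed, and they are uniform over codes and block lengths.

\section{Problem Formulation}

\subsection{Codes with Windows}
Consider a memoryless BC $p(y_1,\dots,y_K|x)$, possibly with constraints on the expected cost of each input symbol. We assume that the point-to-point capacity $R_u^*$ of every receiver is finite. The messages $W_u\in\{1,\dots,M_u\}$ are independent and uniform. Receiver $u$ has a \emph{window} $I_u=(a_u,b_u]$, where $0\leq a_u<b_u$.

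\begin{definition}
In a code of scale $m$, the input $X_t$ is a function of a seed $Q$ and of the messages with $ma_u<t$. Receiver $u$ estimates $W_u$ from $Q$ and its outputs up to time $mb_u$. The seed is independent of the messages and the channel, and is known to all terminals. Let $P_e$ be the probability that some estimate is wrong. A vector $\boldsymbol\tau$ is \emph{achievable} in the given windows if there are codes with $P_e\to0$ and $\liminf_{m\to\infty}\frac1m\log M_u\geq\tau_u$ for all $u$.
\end{definition}

The seed plays the role of a time-sharing variable. The codes in our counterexamples do not use it. The \emph{capacity region} $\mathcal C$ is the set of vectors achievable when all windows are $(0,1]$. It is compact, convex, and closed under decreasing a coordinate. Its largest coordinate sum is denoted by $C_{\rm sum}$.

\begin{lemma}\label{window}
Let $\boldsymbol\tau$ be achievable and let $J=(a,b]$ be any interval. Define $r^J_u=\tau_u/|J|$ if $I_u\subseteq J$, and $r^J_u=0$ otherwise. Then $\mathbf r^J\in\mathcal C$.
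\end{lemma}
\begin{IEEEproof}
Add to the seed all messages with $I_u\not\subseteq J$, and all inputs and outputs up to time $ma$. These are independent of the remaining messages. The part of the code between times $ma$ and $mb$ is then an ordinary code of length at most $m|J|$ for the remaining messages. Its input symbols keep their distributions, and its error probability is at most $P_e$.
\end{IEEEproof}

\subsection{Completion Time and Phase-by-Phase Coding}
\begin{definition}
A \emph{schedule of speed $\sigma$} is a measurable map $t\mapsto\mathbf r(t)\in\sigma\mathcal C$ with $\int_{I_u}r_u(t)\,dt\geq\tau_u$ for every $u$. The \emph{penalty} of an achievable $\boldsymbol\tau$ is the infimum of the speeds of its schedules.
\end{definition}

By convexity, $\mathbf r(t)$ can be taken constant between consecutive window endpoints. A schedule of speed one is therefore a phase-by-phase scheme, with a separate standard code in each phase. The penalty is the factor by which the bandwidth must grow before such a scheme meets the deadlines.

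Fix $\boldsymbol\tau$ and consider the windows $(0,d_u]$. As in \cite{LE1}, the \emph{completion time region} $\mathcal D^*$ consists of all $\mathbf d$ for which $\boldsymbol\tau$ is achievable. Let $\mathcal D^s\subseteq\mathcal D^*$ consist of those $\mathbf d$ that have a schedule of speed one. Rescaling time shows that $\mathbf d$ has a schedule of speed $\sigma$ exactly when $\sigma\mathbf d\in\mathcal D^s$.

\begin{proposition}\label{two}
Every two-receiver BC has $\mathcal D^s=\mathcal D^*$. For $d_1\leq d_2$, we have $\mathbf d\in\mathcal D^*$ if and only if
\begin{equation}\label{twoeq}
\tfrac1{d_1}\big(\tau_1,\ [\tau_2-(d_2-d_1)R_2^*]^+\big)\in\mathcal C .
\end{equation}
\end{proposition}
\begin{IEEEproof}
If (\ref{twoeq}) holds, use that rate pair until $d_1$ and $(0,R_2^*)$ afterwards.

Conversely, take a code with $n_u=md_u$, and put $i_u=I(W_u;Y_u^{n_1}|Q)$. Each later output gives receiver 2 at most $I(X_t;Y_{2,t})\leq R_2^*$ further bits. By Fano's inequality,
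\begin{align*}
(1-P_e)\log M_1&\leq i_1+1,\\
(1-P_e)\log M_2&\leq i_2+(n_2-n_1)R_2^*+1 .
\end{align*}
Regard the first $n_1$ symbols, with a fresh seed each time, as one use of a channel with inputs $W_1,W_2$. Independent random codebooks over these two alphabets, each treated as noise by the other receiver, achieve $(i_1,i_2)$ per use \cite{Cover}. Drawing the codebooks from the seed preserves the cost constraints. Hence $(i_1,i_2)/n_1\in\mathcal C$, and $m\to\infty$ gives (\ref{twoeq}).
\end{IEEEproof}

\subsection{Fading Gaussian Broadcast Channel}
A \emph{fading Gaussian BC} (FGBC) has a finite set $\mathcal A$ of transmit antennas, with $E[X_{a,t}^2]\leq P$ for all $a\in\mathcal A$ and all $t$. Every receiver has finitely many antennas. Each receive antenna has a fixed \emph{support} $S\subseteq\mathcal A$ and observes
\begin{equation}\label{fgbc}
Y_t=\sum_{a\in S}G_{a,t}X_{a,t}+Z_t .
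\end{equation}
All gains and noises are standard normal and independent across links, antennas and time. A receiver knows its own gains. The transmitter knows only the supports. A product of FGBCs on the same receivers, each with its own antennas, is again an FGBC.

Let $c(P)$ be the capacity of $Y=GX+Z$ with $|X|\leq\sqrt P$ and $G$ known at the receiver. A uniform input gives
\[
c(P)\geq\log(2\sqrt P)+E\log|G|-\tfrac12\log(2\pi e),
\]
so $c(P)/\gamma(P)\to1$. By a \emph{stream} we mean an independent message encoded for this scalar channel at a rate approaching $c(P)$.

\section{Completion Time for $K$-user FGBC}
In subsection III.A we bound the rates in an FGBC by counting chains of nested supports. In subsection III.B we construct complementary channels. In subsection III.C we merge them into a single channel, and in subsection III.D we compute the worst-case penalty.

\subsection{A Converse Based on Chains}
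Fix an ordinary code of length $n$. Let $U$ consist of the seed and some of the messages. For a list $B$ of supports, with repetitions allowed, attach an independent antenna (\ref{fgbc}) to each entry and define
\[
f(B|U)=I(X^n;Y_B^n\,|\,G_B^n,U).
\]
Adding an entry to $B$ cannot decrease $f$. Since every output has variance at most $1+|\mathcal A|P$, it increases $f$ by at most
\begin{equation}\label{oneant}
n\gamma(|\mathcal A|P)=n\big(\gamma(P)+O(1)\big).
\end{equation}
We say that $B$ \emph{covers} $B'$ if the entries of $B'$ can be matched to distinct entries of $B$ that contain them.

\begin{lemma}\label{cover}
If $B$ covers $B'$, then
\[
f(B'|U)\leq f(B|U)+n|B'|\,O(\log\log P).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appcover}.
\end{IEEEproof}

Let some receivers be ordered as $u_1,\dots,u_s$. A \emph{chain} is a sequence of their antennas in which each antenna belongs to a strictly earlier receiver than the next, and its support contains the support of the next.

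\begin{lemma}\label{chain}
Suppose we are given $p$ disjoint chains and a list $B$ such that, for each $u_i$, the supports of its antennas outside the chains form a sublist of $B$. Let $U_0$ consist of the seed and messages of other receivers, and put $U_i=(U_0,W_{u_1},\dots,W_{u_i})$. Then
\begin{align}
(1-P_e)\sum_i\log M_{u_i}\leq{}& f(B|U_0)-f(B|U_s)+s\notag\\
&+n\big(p+o(1)\big)\gamma(P).\label{chaineq}
\end{align}
In particular, if the chains contain all antennas of these receivers, every $\mathbf r\in\mathcal C$ satisfies $\sum_i r_{u_i}\leq(p+o(1))\gamma(P)$.
\end{lemma}
\begin{IEEEproof}
Form $B_i$ from $B$ as follows. For each chain that has a member at $u_i$ or a later receiver, add the support of the first such member. The supports of the antennas of $u_i$ form a sublist of $B_i$. Also, $B_i$ covers $B_{i+1}$.

The outputs depend on the messages and the seed only through $X^n$. Hence Fano's inequality gives
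\begin{align*}
(1-P_e)\log M_{u_i}-1&\leq I(W_{u_i};Y_{B_i}^n|G_{B_i}^n,U_{i-1})\\
&=f(B_i|U_{i-1})-f(B_i|U_i).
\end{align*}
Sum over $i$, and apply Lemma \ref{cover} to each difference $f(B_{i+1}|U_i)-f(B_i|U_i)$. The right sides add up to at most
\[
f(B_1|U_0)-f(B_s|U_s)+n\,O(\log\log P).
\]
Now $B_s$ contains $B$, and $B_1$ has at most $p$ entries beyond $B$. Thus (\ref{oneant}) yields (\ref{chaineq}). For the last claim, take $B$ empty and let $n\to\infty$.
\end{IEEEproof}

This already shows that Proposition \ref{two} does not extend to three receivers.

\begin{proposition}\label{three}
There is a three-receiver FGBC for which $\mathcal D^s\neq\mathcal D^*$ for some $\boldsymbol\tau$.
\end{proposition}
\begin{IEEEproof}
Number the transmit antennas $1,\dots,8$ and take the supports
\begin{align*}
\text{receiver 1: }&\{1,7\},\ \{2,8\};\\
\text{receiver 2: }&\{1,4\},\ \{2,5\},\ \{3\};\\
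\text{receiver 3: }&\{1\},\ \{2\},\ \{3,6\}.
\end{align*}
During $(0,1]$, antennas 1 and 2 are silent, antenna 3 sends a stream $\alpha$, and antennas 4 to 8 send new streams. During $(1,2]$, antenna 1 repeats $\alpha$, antennas 2 and 3 both send a stream $\beta$, and antennas 4 to 6 send new streams.

Receiver 1 obtains two streams by time 1. By time 2, receivers 2 and 3 have each seen $\alpha$ and $\beta$ without interference. After cancelling them, they obtain four and two further streams respectively. Assigning $\alpha$ and $\beta$ to receiver 2 shows that $(1,2,2)\in\mathcal D^*$ for $\boldsymbol\tau=c(P)(2,6,2)$.

In the receiver order $1,3,2$, the antennas split into five chains: $\{1,7\}\supset\{1\}$, $\{2,8\}\supset\{2\}$, $\{3,6\}\supset\{3\}$ and two single antennas. In the order $2,3$, the antennas of these two receivers split into four chains: $\{1,4\}\supset\{1\}$, $\{2,5\}\supset\{2\}$ and two single antennas. By Lemma \ref{chain}, a schedule of speed one delivers at most $(5+4+o(1))\gamma(P)$ within the windows. This is less than $10c(P)$ for large $P$.
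\end{IEEEproof}

\subsection{Complementary Channels}
We seek $T$ channels that together deliver many streams, although any $T-1$ of them split into few chains under a suitable order of the receivers.

\begin{definition}\label{pattern}
A \emph{$(T,\eta)$-pattern} has a finite nonempty set $\mathcal V$ of nodes, each with an integer level, and a finite set of receivers. For each \emph{stage} $j\in\{1,\dots,T\}$, the set $\mathcal V$ is partitioned into at most $\eta|\mathcal V|$ \emph{$j$-paths}, along which the levels strictly increase. Each pair $(v,j)$ has a set $\mathcal U(v,j)$ of receivers. With $\mathcal U(v)=\bigcup_j\mathcal U(v,j)$, we require:
\begin{enumerate}
\item[(a)] $\mathcal U(v)$ is nonempty, and $\mathcal U(v)\subseteq\mathcal U(w)$ whenever $w$ is above $v$ on a path.
\item[(b)] Every stage $j^*$ has an order of the receivers with the following property. If $j\neq j^*$ and $w$ is above $v$ on a $j$-path, then all of $\mathcal U(v,j)$ strictly precedes all of $\mathcal U(w,j)$.
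\end{enumerate}
\end{definition}

\begin{lemma}\label{exists}
For all integers $T\geq2$ and $L\geq1$, there is a $(T,2^T/L)$-pattern with at most $(2T^{L+1})^T$ receivers.
\end{lemma}

The idea is to cut each $\mathcal U(v)$ into $T$ blocks arranged in a cycle. Stage $j$ serves block $j+1$ and needs block $j$ to precede it. These requirements can be met as soon as one stage is dropped.

\begin{IEEEproof}
Let $N=T^{L+1}$, let $\mathbf e_j$ be the unit vectors of $\mathbb Z^T$, and read stages modulo $T$. For a pair $v=(i,\mathbf x)$ of level $i\geq1$ and position $\mathbf x\in\mathbb Z^T$, define its $j$th child by
\[
\chi_j(v)=(i-1,\ \mathbf x+T^i\mathbf e_j).
\]
Let $\mathcal V_L=\{L\}\times\{1,\dots,N\}^T$, and let $\mathcal V_{i-1}$ be the set of all children of $\mathcal V_i$. The nodes are $\mathcal V=\mathcal V_1\cup\dots\cup\mathcal V_L$, and the receivers are $\mathcal V_0$. Write $D(v)$ for the set of descendants of $v$ in $\mathcal V_0$, with $D(u)=\{u\}$ for $u\in\mathcal V_0$. Set
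\[
\mathcal U(v,j)=D(\chi_{j+1}(v)).
\]

Each $\chi_j$ is injective. So $|\mathcal V_i|\geq N^T$, and the edges joining $v$ to $\chi_j(v)$ inside $\mathcal V$ partition $\mathcal V$ into $|\mathcal V_1|$ paths. These are the $j$-paths. Since $T+\dots+T^L<N$, all positions lie in $\{1,\dots,2N\}^T$. This bounds the number of receivers, and gives $|\mathcal V_1|\leq(2N)^T\leq2^T|\mathcal V|/L$. Property (a) holds because $\mathcal U(v)=D(v)$.

For (b), let $\omega_j\in\{0,\dots,T-1\}$ be congruent to $j-j^*-1$ modulo $T$. Then $\omega_{j+1}=\omega_j+1$ for every $j\neq j^*$. Order the receivers by increasing value of $\lambda(\mathbf x)=\sum_j\omega_jx_j$, breaking ties arbitrarily. Let $w=(i,\mathbf x)$. Since $(T-1)(T+\dots+T^{i-1})<T^i$, the values of $\lambda$ on $D(\chi_j(w))$ lie in
\[
\lambda(\mathbf x)+T^i\omega_j+[0,T^i).
\]
For $j\neq j^*$, the set $D(\chi_j(w))$ therefore strictly precedes $D(\chi_{j+1}(w))=\mathcal U(w,j)$. If $v$ is below $w$ on a $j$-path, then $\mathcal U(v,j)\subseteq D(v)\subseteq D(\chi_j(w))$. This proves (b).
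\end{IEEEproof}

A pattern defines FGBCs $\mathcal N_1,\dots,\mathcal N_T$. Channel $\mathcal N_j$ has a transmit antenna $(v,j)$ for each node $v$. Each receiver in $\mathcal U(v,j)$ has one antenna \emph{of type $(v,j)$}, with support
\[
\{(w,j):\ w=v\text{ or $w$ is above $v$ on its $j$-path}\}.
\]

\begin{lemma}\label{decode}
Give each node $v$ a stream, and send its codeword from antenna $(v,j)$ for every $j$. Then, with vanishing error probability, every receiver in $\mathcal U(v)$ decodes stream $v$.
\end{lemma}
\begin{IEEEproof}
Receiver $u$ treats the nodes with $u\in\mathcal U(v)$ in decreasing order of level. For such a node it has an antenna of some type $(v,j)$. By (a), it has already decoded every other stream heard by that antenna. Subtracting them leaves the scalar channel that defines $c(P)$. A union bound over the finitely many decoding steps completes the proof.
\end{IEEEproof}

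For any BCs, the sum capacity of $\mathcal N_1^{n_1}\times\dots\times\mathcal N_T^{n_T}$ is homogeneous and superadditive in $\mathbf n$. The next theorem shows that, up to scaling and approximation, it obeys no other law.

\begin{theorem}\label{parallel}
Let $g:\mathbb R_+^T\to\mathbb R_+$ be continuous, concave and homogeneous of degree one, and let $\epsilon>0$. There are FGBCs $\mathcal N_1,\dots,\mathcal N_T$ on the same receivers and a number $\Lambda>0$ such that, for every nonzero $\mathbf n\in\mathbb Z_+^T$,
\begin{align*}
g(\mathbf n)-o(1)&\leq\frac{C_{\rm sum}(\mathcal N_1^{n_1}\times\dots\times\mathcal N_T^{n_T})}{\Lambda\gamma(P)}\\
&\leq g(\mathbf n)+\epsilon\sum_jn_j+o(1).
\end{align*}
\end{theorem}
\begin{IEEEproof}
First let $g(\mathbf n)=\min_jn_j$ with $T\geq2$. Take the channels of a $(T,\epsilon)$-pattern, and let $\Lambda=|\mathcal V|$. Assign stream $v$ to one receiver in $\mathcal U(v)$. The product contains $g(\mathbf n)$ disjoint copies of $\mathcal N_1\times\dots\times\mathcal N_T$, so Lemma \ref{decode} gives the lower bound.

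For the upper bound, choose $j^*$ with $n_{j^*}=g(\mathbf n)$ and use the order in (b). In a copy of $\mathcal N_{j^*}$, the antennas of one type have equal supports and distinct receivers, so they form a chain. In a copy of $\mathcal N_j$ with $j\neq j^*$, consider all antennas whose nodes lie on one $j$-path. By (b) they belong to distinct receivers, and those with larger supports come earlier. So they too form one chain. There are at most $\Lambda n_{j^*}+\epsilon\Lambda\sum_jn_j$ chains, and Lemma \ref{chain} applies.

Now let $g$ be general. On the unit simplex it is the infimum of its linear majorants, whose coefficients are non-negative. By compactness and rounding up, there are $T'\geq2$ and positive integers $q$ and $q_{lj}$ with
\[
g(\mathbf n)\leq\frac1q\min_{1\leq l\leq T'}\sum_jq_{lj}n_j\leq g(\mathbf n)+\frac\epsilon2\sum_jn_j .
\]
Apply the first case with $T'$ stages and a sufficiently small error, obtaining $\mathcal N'_1,\dots,\mathcal N'_{T'}$ and $\Lambda'$. Then take $\mathcal N_j=\prod_l(\mathcal N'_l)^{q_{lj}}$ and $\Lambda=q\Lambda'$.
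\end{IEEEproof}

\begin{corollary}\label{logK}
For every integer $L\geq1$ there are two FGBCs, with at most $4^{L+2}$ receivers, such that for all large $P$
\[
C_{\rm sum}(\mathcal N_1\times\mathcal N_2)\geq\tfrac L9\big(C_{\rm sum}(\mathcal N_1)+C_{\rm sum}(\mathcal N_2)\big).
\]
\end{corollary}
\begin{IEEEproof}
Use Lemma \ref{exists} with $T=2$ in the preceding proof. Each channel alone has sum capacity at most $(4/L+o(1))\Lambda\gamma(P)$. The product has sum capacity at least $\Lambda c(P)$.
\end{IEEEproof}

\subsection{A Time-Invariant Channel for Given Windows}
In the completion time problem the channel does not change with time. We now use interference to make the stages of a pattern exclude one another. \emph{Slot $j$} is the interval $(j-1,j]$, and a maximum over the empty set is zero.

\begin{theorem}\label{realize}
Let $I_1,\dots,I_F\subseteq(0,T]$ be windows with integer endpoints and lengths at least two, where $T$ is an integer, and let $\epsilon>0$. There is an FGBC whose receivers form $F$ groups, and a vector $\boldsymbol\tau$ that is achievable when all receivers of group $k$ have window $I_k$, such that every $\mathbf r\in\mathcal C$ satisfies
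\begin{equation}\label{worst}
\sum_{j=1}^T\ \max_{k:\,j\in I_k}\rho_k(\mathbf r)\leq1+\epsilon .
\end{equation}
Here $\rho_k(\mathbf r)$ is the sum of $r_u$ over group $k$ divided by the sum of $\tau_u$ over group $k$.
\end{theorem}

\begin{IEEEproof}
\emph{Channel.} Let $\eta=\epsilon/(2T^2)$. For each $k$ take an $(|I_k|,\eta)$-pattern, and label its stages by the slots of $I_k$. A disjoint union of copies of a pattern is a pattern with the same parameters. We may therefore assume that all $F$ patterns have the same number $\Lambda$ of nodes.

Group $k$ consists of $T$ disjoint copies of its pattern, called \emph{clusters}. Each cluster has its own receivers, and the transmit and receive antennas of all its stages. Let $\mathcal A_j$ be the set of all transmit antennas of stage $j$, over all clusters of all groups. Finally, add $\mathcal A_{j+1}\cup\dots\cup\mathcal A_T$ to the support of every receive antenna of stage $j$.

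\emph{Achievability.} In slot $j$, the antennas of $\mathcal A_j$ send their codewords as in Lemma \ref{decode}, and all other antennas are silent. Receive antennas of stage $j$ are read only in slot $j$, when their added links carry nothing. A cluster of group $k$ uses only slots of $I_k$, so it delivers its $\Lambda$ streams within that window. Assign each stream to one receiver that decodes it. This defines $\boldsymbol\tau$, with total $T\Lambda c(P)$ in each group.

\emph{Converse.} Fix $\mathbf r\in\mathcal C$. Slots that lie in no window are skipped in what follows. For every other slot $j$, let $k(j)$ attain the maximum in (\ref{worst}). Choose a cluster $\Gamma_j$ of group $k(j)$, with different clusters for different slots.

Take an ordinary code of length $n$. Let $U_j$ consist of the seed and the messages of the clusters $\Gamma_i$ with $i\leq j$. Let $B_j$ list the $\Lambda$ supports of the types $(v,j)$ in $\Gamma_j$. Order the receivers of $\Gamma_j$ according to (b) with $j^*=j$.

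Within one stage the same set was added to every support, so inclusions are preserved. As in the proof of Theorem \ref{parallel}, the antennas of $\Gamma_j$ in stages other than $j$ thus split into at most $T\eta\Lambda$ chains. The supports of the stage-$j$ antennas of each receiver form a sublist of $B_j$. By Lemma \ref{chain},
\begin{align}
(1-P_e)\sum_{u\in\Gamma_j}\log M_u\leq{}&f(B_j|U_{j-1})-f(B_j|U_j)+|\Gamma_j|\notag\\
&+n\big(T\eta\Lambda+o(1)\big)\gamma(P),\label{cluster}
\end{align}
where $|\Gamma_j|$ is the number of receivers in the cluster.

Every entry of $B_j$ contains $\mathcal A_{j+1}\cup\dots\cup\mathcal A_T$. For $j'>j$, this set contains every entry of $B_{j'}$. The two lists have equal length, so $B_j$ covers $B_{j'}$. By Lemma \ref{cover}, the terms $f$ in (\ref{cluster}) telescope over $j$, up to $n\,O(\log\log P)$. The first of them is bounded by (\ref{oneant}), and the last is subtracted and non-negative. Letting $n\to\infty$, we obtain
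\begin{equation}\label{shift}
\sum_j\sum_{u\in\Gamma_j}r_u\leq\Lambda\big(1+T^2\eta+o(1)\big)\gamma(P).
\end{equation}

Number the clusters of each group modulo $T$. For $s=1,\dots,T$, apply (\ref{shift}) with $\Gamma_j$ equal to cluster $j+s$ of group $k(j)$. Add these $T$ inequalities and divide by $T\Lambda c(P)$. The result is
\[
\sum_j\rho_{k(j)}(\mathbf r)\leq\big(1+\epsilon/2+o(1)\big)\frac{\gamma(P)}{c(P)} .
\]
There are only finitely many choices of clusters, so the $o(1)$ term is uniform in $\mathbf r$. A large enough $P$ gives (\ref{worst}).
\end{IEEEproof}

\subsection{Worst-Case Penalty}
For $\Delta\geq1$ write $\Delta=\theta2^h$, with $h$ an integer and $1\leq\theta<2$. Define
\[
\psi(\Delta)=1+h+\theta .
\]
This function is continuous and increasing. It equals $2+\log\Delta$ at powers of two, and is always within $0.09$ of that value.

\begin{theorem}\label{main}
Consider memoryless BCs with private messages and any number of receivers.
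\begin{enumerate}
\item Every such BC satisfies $e\mathcal D^*\subseteq\mathcal D^s$ for all $\boldsymbol\tau$. For every $\sigma<e$, there are an FGBC, a vector $\boldsymbol\tau$ and a point $\mathbf d\in\mathcal D^*$ with $\sigma\mathbf d\notin\mathcal D^s$.
\item Over all such BCs and all achievable instances whose longest window is at most $\Delta$ times the shortest, the supremum of the penalty is $\psi(\Delta)$. The supremum over FGBCs alone is the same.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Lemma \ref{window} and the lower bounds from Theorem \ref{realize}. The calculations are in Appendix \ref{appmain}.
\end{IEEEproof}

\section{Discussions}
A completion time region is typically used to minimize a cost, such as the weighted sum or the maximum of the completion times \cite{LE1}. Suppose the cost is non-decreasing and homogeneous of degree one. By Theorem \ref{main}, optimizing over $\mathcal D^s$ instead of $\mathcal D^*$ loses at most a factor $e$. The factor is sharp for the weighted maximum: use the weights $1/d_u$, where $\mathbf d$ is the point in part 1. We do not determine the sharp factor for the weighted sum. Once arrivals are allowed, no fixed increase in bandwidth makes up for scheduling over the capacity region.

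The results do not depend on continuous alphabets. Consider (\ref{fgbc}) over a finite field with $q$ elements, with uniform gains and no noise. In Appendix \ref{appcover} no quantization is then needed. Each of the at most $q-1$ wrong candidates enters the list with probability $1/q$, so Lemma \ref{cover} holds with error term $n|B'|$. Replace $\gamma(P)$ by $\log q$ and $c(P)$ by $(1-1/q)\log q$. All our lower bounds then hold for discrete memoryless BCs as $q\to\infty$.

The extremal channels are large, and the dependence on the number $K$ of receivers remains open. For two parallel BCs, Corollary \ref{logK} gives a gain of order $\log K$, while adding the point-to-point capacities bounds the gain by $K$. It would also be useful to know the worst-case penalty when each receiver has a single antenna.

\appendices
\section{Proof of Lemma \ref{cover}}\label{appcover}
\begin{IEEEproof}
We give the aligned images argument of \cite{DJ} in the form needed here. Let $S'\subseteq S$. Let $G$ and $G'$ be independent vectors with independent standard normal entries on $S$ and $S'$ respectively, and zeros elsewhere. Put $Y=\langle G,X\rangle+Z$ and $Y'=\langle G',X\rangle+Z'$. Suppose $(X,V)$ is independent of the gains and noises, and $E[X_a^2]\leq P$ for all $a$. We first show that
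\begin{equation}\label{scalar}
I(X;Y'|G',V)\leq I(X;Y|G,V)+O(\log\log P).
\end{equation}

\emph{Quantization.} Let $A=\lfloor\langle G,X\rangle\rfloor$ and $A'=\lfloor\langle G',X\rangle\rfloor$. Given $A'$, the signal in $Y'$ is confined to an interval of length one. Hence
\begin{equation}\label{q1}
I(X;Y'|G',V)\leq H(A'|G',V)+\gamma(1).
\end{equation}
The integer $A-\lfloor Y\rfloor$ has magnitude at most $|Z|+1$, so its entropy is bounded by an absolute constant. Hence
\begin{equation}\label{q2}
I(X;Y|G,V)\geq I(A;Y|G,V)\geq H(A|G,V)-O(1).
\end{equation}

\emph{Aligned images.} Put $V'=(V,G')$. Without changing any joint law, we may generate $X$ as follows. Given $V'$, for each possible value $a$ of $A'$, draw a point $\xi_a$ from the conditional law of $X$ given $A'=a$. Call this family $\Xi$. Then draw $A'$ from its conditional law, independently of $\Xi$, and set $X=\xi_{A'}$. The vector $G$ is independent of all these variables.

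Let $\kappa$ be the least non-negative integer with $|A'|<2^\kappa$, and define the list
\[
\mathcal L=\{a:\ |a|<2^\kappa,\ \lfloor\langle G,\xi_a\rangle\rfloor=A\}.
\]
It contains $A'$ and is determined by $(A,\kappa,G,\Xi)$. Therefore
\begin{align}
H(A'|V')&=H(A'|V',\Xi,G)\notag\\
&\leq H(A|G,V)+H(\kappa)+E\log|\mathcal L| .\label{list}
\end{align}

Condition on $(V',\Xi,A')$, and consider a value $a$ with $|a-A'|\geq2$. Then $|\langle G',\xi_a-X\rangle|\geq|a-A'|-1$. Since $S'\subseteq S$, the restriction of $\xi_a-X$ to $S$ has norm at least $(|a-A'|-1)/\|G'\|$. This norm is the standard deviation of the normal variable $\langle G,\xi_a-X\rangle$. For $a\in\mathcal L$, that variable must lie in $(-1,1)$, which has probability at most $\|G'\|/(|a-A'|-1)$. Summing over $|a|<2^\kappa$ gives
\begin{align*}
E\big[|\mathcal L|\,\big|\,V',\Xi,A'\big]&\leq3+2\|G'\|\sum_{i=1}^{2^{\kappa+1}}\frac1i\\
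&\leq(3+2\|G'\|)(\kappa+2).
\end{align*}
By Jensen's inequality,
\[
E\log|\mathcal L|\leq\log(3+2E\|G'\|)+\log(2+E\kappa).
\]
Also $H(\kappa)\leq\log(e(1+E\kappa))$, because $\kappa$ is a non-negative integer. Finally, $E[\langle G',X\rangle^2]\leq|\mathcal A|P$ and $\kappa\leq1+\log(1+|A'|)$ imply $E\kappa=O(\log P)$. The last two terms of (\ref{list}) are thus $O(\log\log P)$. Together with (\ref{q1}) and (\ref{q2}), this proves (\ref{scalar}).

\emph{Many observations.} Start from the $n|B'|$ scalar observations of $B'$. Replace them one at a time by independent observations made at the same times with the matched supports of $B$. At one such step, let $V$ consist of $U$ and all the other current observations with their gains. The pair $(X^n,V)$ is independent of the gains and noises of the two observations being exchanged. By the chain rule, the mutual information with $X^n$ decreases by
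\[
I(X_t;Y'|G',V)-I(X_t;Y|G,V),
\]
which is at most $O(\log\log P)$ by (\ref{scalar}). After $n|B'|$ steps we hold the observations of a sublist of $B$, and the lemma follows.
\end{IEEEproof}

\section{Proof of Theorem \ref{main}}\label{appmain}
\begin{IEEEproof}
Throughout, let $\mu(\ell,w)=[\min\{\ell,w-\ell\}]^+$.

\noindent\emph{1. Upper bounds}

Let $\mathbf d\in\mathcal D^*$. At time $t$ use the vector $\mathbf r^{(0,t]}\in\mathcal C$ of Lemma \ref{window}. By time $ed_u$, receiver $u$ has obtained $\int_{d_u}^{ed_u}(\tau_u/t)\,dt=\tau_u$. Hence $e\mathbf d\in\mathcal D^s$.

For part 2, rescale time and $\boldsymbol\tau$ so that all window lengths lie in $[1,\Delta]$. Let $\mathbf r_w(t)$ be the vector of Lemma \ref{window} for $J=(t-w/2,t+w/2]$. Use the schedule
\[
\mathbf r(t)=\sum_{i=1}^{h+1}\mathbf r_{2^i}(t)+\theta\,\mathbf r_{2\Delta}(t)\in\psi(\Delta)\,\mathcal C .
\]
If $|I_u|=\ell$, the times $t\in I_u$ with $I_u\subseteq J$ have total length $\mu(\ell,w)$. So $\mathbf r_w$ delivers the fraction $\mu(\ell,w)/w$ of $\tau_u$ inside the window. Choose $i\in\{1,\dots,h+1\}$ with $2^{i-1}\leq\ell<2^i$. Since $\theta/(2\Delta)=2^{-h-1}$, the total fraction delivered is
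\[
\frac{2^i-\ell}{2^i}+\sum_{i'=i+1}^{h+1}\frac{\ell}{2^{i'}}+\frac{\ell}{2^{h+1}}=1 .
\]

\noindent\emph{2. A bound on every schedule}

Take the instance of Theorem \ref{realize}. Suppose numbers $z_k,y_j\geq0$ satisfy
\begin{equation}\label{dual}
\sum_{k\in\mathcal S}z_k\leq y_j\Big|\bigcup_{k\in\mathcal S}I_k\Big|
\end{equation}
for every slot $j$ and every set $\mathcal S$ of groups whose windows contain $j$. For $\mathbf r\in\sigma\mathcal C$, apply (\ref{dual}) to $\mathcal S=\{k:j\in I_k,\ \rho_k(\mathbf r)>x\}$ and integrate over $x\geq0$. By (\ref{worst}),
\[
\sum_{k:\,j\in I_k}z_k\rho_k(\mathbf r)\leq y_j\sum_{j'=1}^T\max_{k:\,j'\in I_k}\rho_k(\mathbf r)\leq y_j\sigma(1+\epsilon).
\]
A schedule has $\int_{I_k}\rho_k(\mathbf r(t))\,dt\geq1$ for every $k$. Integrating over time, we see that its speed satisfies
\begin{equation}\label{ratio}
\sigma(1+\epsilon)\geq\frac{\sum_kz_k}{\sum_jy_j}.
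\end{equation}

\noindent\emph{3. Lower bound for a common start}

Take $I_k=(0,k]$ and $z_k=1/k$ for $k=2,\dots,T$. Let $y_j=1/(e(j-1))$ for $j\geq2$. If $k$ is the largest element of $\mathcal S$, then
\[
\sum_{l\in\mathcal S}z_l\leq\sum_{l=j}^k\frac1l\leq\ln\frac{k}{j-1}\leq\frac{k}{e(j-1)},
\]
which is (\ref{dual}). Slot 1 lies in the same windows as slot 2, so we take $y_1=y_2$. The right side of (\ref{ratio}) tends to $e$ as $T\to\infty$. Since $\epsilon$ is arbitrary, part 1 follows.

\noindent\emph{4. Lower bound with arrivals}

Since $\psi$ is continuous, it suffices to treat rational $\Delta$. Choose an integer $s\geq2$ such that $\theta s$ is an integer. We use $h+2$ families of windows. One family has length $s$ and weight $z_k=\theta$. For each $i=0,\dots,h$, another has length $2^i\theta s$ and weight $z_k=1$. Each family has one group for each arrival time $0,\dots,N-1$. All lengths lie in $[s,\Delta s]$, we may take $T=N+\Delta s$, and $\sum_kz_k=N\psi(\Delta)$.

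Let $\mathcal S$ be a nonempty set of groups whose windows contain a given slot. Their union is an interval of length $w\geq s$. Put $x=w+1$. A family of length $\ell$ contributes at most $\mu(\ell,x)$ groups to $\mathcal S$. Hence
\[
\sum_{k\in\mathcal S}z_k\leq\theta\mu(s,x)+\sum_{i=0}^h\mu(2^i\theta s,x).
\]
If $x<\theta s$, the right side is at most $2(x-s)\leq x$. Otherwise, let $i\leq h$ be the largest index with $2^i\theta s\leq x$. The right side is then at most
\[
\theta s+(2^i-1)\theta s+(x-2^i\theta s)=x .
\]
As $x\leq(1+1/s)w$, condition (\ref{dual}) holds with $y_j=1+1/s$. By (\ref{ratio}),
\[
\sigma\geq\frac{N\psi(\Delta)}{(1+\epsilon)(1+1/s)(N+\Delta s)} .
\]
Letting $N\to\infty$, then $s\to\infty$ and $\epsilon\to0$, proves part 2.
\end{IEEEproof}

\end{document}
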